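# Local M-Estimation with Missing Responses under Rubin's Condition: The Minimax Risk of Every Linear Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies nonparametric regression with responses missing at random in Rubin's sense, so that whether a response is recorded may depend on the recorded responses of other units. We consider a $\beta$-Hölder function on $[0,1]^d$, a regular design, and a missing rate at most $q\le q_0<1$. The minimax risk of every bounded linear functional is determined up to constants, for binary responses and, when $2\beta\ge d$, for Gaussian errors. The missingness costs as much as a bias of size $qn^{-\beta/(2\beta+d)}$ at each design point. For fixed $q>0$, the complete-case local polynomial M-estimator is rate optimal for all functionals at once. The mean response then has rate $n^{-\beta/(2\beta+d)}$ instead of $n^{-1/2}$, even if all units respond with the same known probability. We also find the rate for the mean when dependence is confined to known districts. For sequentially collected data, recording the order of collection restores the root-$n$ rate if $\beta>\max(d/2,d^2/4)$.

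## 1. Introduction

Local polynomial M-estimators combine the design adaptation of local smoothers with resistance to outliers [2]. Luo, Zhang, and Xu [1] applied them to data $(X_i,Y_i,\delta_i)$ in which $Y_i$ is recorded only if $\delta_i=1$. They compared the complete-case estimator with estimators weighted by the true and the estimated response probability, and obtained one normal limit for all three. The underlying question is whether anything can be gained over the complete-case fit.

The accepted answer depends on the target. For regular characteristics of the conditional law of $Y$, efficient complete-case procedures remain efficient [3]. For the mean response, imputation or weighting gives the rate $n^{-1/2}$ [4, 5], unless the functions involved are rough [6, 7]. General linear functionals are treated in [8]. All of this work assumes independent triples with
$$P(\delta_i=1\mid X_i,Y_i)=p(X_i).\tag{1}$$

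Rubin's missing at random (MAR) condition concerns the whole data set [9, 10]. It says that the probability of a pattern of missing values does not depend on the values missing in that pattern. For example, a survey office may inspect a district's first returns and then decide whether to follow up its nonrespondents. Each unit still satisfies (1), and the likelihood still ignores the mechanism. Only the independence of the triples is lost. It is known that such mechanisms can change sampling distributions [9, 11], but we know of no determination of the accuracy attainable in regression.

In the present paper this accuracy is found for every linear functional of a Hölder regression function, under a regular design and a positivity condition. The lower bounds hold for binary responses, and for Gaussian errors when $2\beta\ge d$. At a fixed missing rate, averaging does not improve the rate, and no weighting, imputation, or bias correction improves on the complete-case plug-in estimator by more than a constant. Two biases are responsible. Filling in missing values from few neighbours incurs an optional stopping bias, while using many neighbours incurs a smoothing bias. We show that no estimator avoids both. The main step is an exact identity, obtained from Cauchy's formula, between the data distributions produced by two families of follow-up rules.

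The closest earlier results come from two other areas. For adaptively collected data, [12, 13] remove bias by weights that use the order of collection. The lower bounds in [14, 15] show a dimension factor in the error of one regression coefficient, but they allow unrestricted adaptive designs and the order is observed. In short panels with feedback, Chamberlain [16] showed that the mean of a random coefficient need not be identified; see also [17]. We borrow priors that correlate the regression function with the mechanism from [6, 7], the duality for linear weights from Donoho [18], and predictable weights from [12, 13].

Section 2 gives the model and the estimators. The theorems are stated in Section 3, applied in Section 4, and proved in Section 5.

## 2. Model and Estimators

**2.1. The Model.** We condition on covariates $x_1,\dots,x_n\in[0,1]^d$ and let
$$Y_i=m(x_i)+\varepsilon_i ,\tag{2}$$
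with independent errors. The data are $(x_i,\delta_i,\delta_iY_i)$, $i\le n$. The unknown *mechanism* is
$$\kappa(S\mid y)=P(\{i:\delta_i=1\}=S\mid Y=y).$$

Fix $\beta>0$ and $k=\lceil\beta\rceil-1$. Let $\|g\|_\beta$ be the largest supremum norm of the derivatives of $g$ of order at most $k$, plus the largest $(\beta-k)$-Hölder seminorm of those of order $k$. We assume $m\in\mathcal F=\{g:\|g\|_\beta\le1\}$. The target is $\ell(m)$, where $\ell$ is a bounded linear functional on the Hölder space and may depend on $n$ and the design. The main example is the mean response $\bar m=n^{-1}\sum_i m(x_i)$. Put
$$h=1/\lceil n^{1/(2\beta+d)}\rceil,\qquad \eta=h^\beta\asymp n^{-\beta/(2\beta+d)},\qquad r_n=(n^{-1}\log^2n)^{1/d}.$$

A mechanism is *sequential* if responses are obtained one at a time, and the choice of the next unit, or of stopping, uses only the responses already obtained and independent randomization. The order is not part of the data unless we say so.

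For an integer $1/H$, partition $[0,1]^d$ into cubes of side $H$, called *districts*. A mechanism is *$H$-local* if it is a product over districts of mechanisms that involve only their own responses. Every mechanism is $1$-local.

**2.2. The Complete-Case Local M-Estimator.** Let $\mathcal P$ be the polynomials of degree at most $k$. For $j\in\{0,\dots,1/h\}^d$, let $Q_j=[0,1]^d\cap(jh+[-h,h]^d)$. Given a convex loss $\rho$ with derivative $\psi$, let $\hat P_j$ minimize
$$\sum_{x_i\in Q_j}\delta_i\,\rho\{Y_i-P(x_i)\}\quad\text{over }P\in\mathcal P\text{ with }\sup_{Q_j}|P|\le2.\tag{3}$$
Take a smooth $\chi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. Set $\chi_j(x)=\chi(x/h-j)$ and
$$\hat m=\sum_j\chi_j\hat P_j .$$
For $d=1$ and $\beta=2$, (3) is the complete-case fit of [1] with a uniform kernel and a bound on the coefficients.

**2.3. The Imputed M-Estimator.** For a bound $q$ on the missing rate, let $w\in\mathbb R^n$ minimize
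$$\sup_{g\in\mathcal F}\Big|\ell(g)-\sum_iw_ig(x_i)\Big|+\|w\|_2+q\eta\|w\|_1,\tag{4}$$
and define
$$\hat\ell=\sum_iw_i\{\delta_iY_i+(1-\delta_i)\hat m(x_i)\}.$$

## 3. Main Results

Fix $q_0<1$ and let $0\le q\le q_0$; $q$ may depend on $n$. We use the following conditions.

- **(C1)** Every cube in $[0,1]^d$ of side $r\ge r_n$, open or closed, contains between $c\,nr^d$ and $C\,nr^d$ design points.
- **(C2)** $\psi$ is bounded, nondecreasing, and Lipschitz. The functions $\lambda_i(t)=E\psi(\varepsilon_i+t)$ satisfy $\lambda_i(0)=0$ and $t\lambda_i(t)\ge ct^2$ for $|t|\le c$.
- **(C3)** $E\varepsilon_i=0$ and $E\varepsilon_i^2\le C$.
- **(C4)** For every $S$, $\kappa(S\mid y)$ depends on $y$ only through $(y_i)_{i\in S}$.
- **(C5)** $P(\delta_i=0\text{ for all }i\in A\mid Y)\le q^{|A|}$ for every set $A$.

Independent covariates with a density bounded away from zero and infinity satisfy (C1) with probability tending to one. Condition (C4) is Rubin's condition, in the "everywhere" form of [10], and (C5) is positivity. A mechanism satisfying both is called *admissible*. Under (C4), $P(\delta_i=0\mid Y=y)$ does not involve $y_i$. Hence $\delta_i$ is independent of $Y_i$, and (1) holds for each unit.

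In the *binary model*, $Y_i\in\{-1,1\}$ has mean $m(x_i)$. In the *Gaussian model*, $\varepsilon_i\sim N(0,1)$. Both satisfy (C2) and (C3) for Huber's $\psi$ with threshold 3.

The risk is described by
$$\Omega_q(\ell)=\sup\Big\{\ell(g):g\in\mathcal F,\ g(x_i)=u_i+v_i,\ \sum_iu_i^2\le1,\ \max_i|v_i|\le q\eta\Big\}.\tag{5}$$
For $q=0$ this is the complete-data modulus of [18]. We also write
$$\omega(\ell)=\sup\{\ell(g):g\in\mathcal F,\ \|g\|_\infty\le\eta\}.$$
Scaling $g$ by $q$ shows that $q\,\omega(\ell)\le\Omega_q(\ell)$.

From now on, $c$ and $C$ denote positive constants depending only on $d,\beta,q_0,\psi,\chi$ and the constants in the conditions. The sample size exceeds a constant of the same kind.

**Theorem 1.** *Assume (C1) and (C2). For every $m\in\mathcal F$, every admissible mechanism, and every $\ell$,*

*(a) $E|\ell(\hat m)-\ell(m)|\le C\omega(\ell)$;*

*(b) if (C3) also holds, $E|\hat\ell-\ell(m)|\le C\Omega_q(\ell)$.*

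**Theorem 2.** *Assume (C1). Consider the binary model, or the Gaussian model with $2\beta\ge d$. For every $\ell$ and every estimator $T$, there are $m\in\mathcal F$ and an admissible sequential mechanism such that*
$$P\{|T-\ell(m)|\ge c\,\Omega_q(\ell)\}\ge c.$$
*They can be chosen so that $P(\delta_i=1\mid Y_i)=1-q/2$ for every $i$.*

In these models the minimax mean absolute error is therefore of order $\Omega_q(\ell)$, uniformly in $\ell$ and $q$. For fixed $q>0$ it is attained by $\ell(\hat m)$, for all $\ell$ simultaneously.

The next result shows how much dependence is needed to lose the root-$n$ rate.

**Theorem 3.** *Assume (C1). Let $H\ge2r_n$, $H_*=\min(H,h)$, and*
$$R_n=n^{-1/2}+qH_*^\beta .$$
*Suprema and infima below are over $m\in\mathcal F$ and admissible $H$-local mechanisms.*

*(a) Under (C2) and (C3), an estimator $\tilde m$ that uses the districts satisfies $\sup E|\tilde m-\bar m|\le CR_n$.*

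*(b) In the binary model, and in the Gaussian model with $2\beta\ge d$, every estimator $T$ satisfies $\sup P(|T-\bar m|\ge cR_n)\ge c$.*

*(c) Suppose $\sqrt n\,qH_*^\beta\to\infty$. In the binary model, and in the Gaussian model with $2\beta>d$, every sequence of estimators satisfies $\inf P(|T-\bar m|\le b_n)\to0$ whenever $b_n=o(R_n)$.*

**Theorem 4.** *Assume (C1)–(C3), and suppose that the order in which the responses were obtained is recorded. There is an estimator $\check m$ such that, for all $m\in\mathcal F$ and all admissible sequential mechanisms,*
$$E|\check m-\bar m|\le C\{n^{-1/2}+\eta\,(r_n/h)^{\min(\beta,1)}\}.$$
*The right side is $O(n^{-1/2})$ if $\beta>\max(d/2,d^2/4)$.*

## 4. Comparison of the Estimators

For $\ell(m)=\partial^\nu m(x)$ with $|\nu|\le k$, both $\omega(\ell)$ and $\Omega_q(\ell)$ have order $h^{\beta-|\nu|}$. The lower bound follows from one bump of width $h$, and the upper bound from (F1) and (7) below. Pointwise rates are thus unaffected by dependence among the units.

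For the mean response, the Cauchy–Schwarz inequality and a constant $g$ give
$$\Omega_q\asymp n^{-1/2}+q\eta.$$
Take $d=1$ and $\beta=2$ as in [1], fix $q>0$, and consider either of the two models. The theorems give the following rates.

| Class of admissible mechanisms | Minimax rate for $\bar m$ |
|---|---|
| Independent units | $n^{-1/2}$ |
| $H$-local, $H\ge2r_n$ | $n^{-1/2}+\min(H^2,n^{-2/5})$ |
| All, even with known constant $p=1-q/2$ | $n^{-2/5}$ |
| Sequential, order not recorded | $n^{-2/5}$ |
| Sequential, order recorded | $n^{-1/2}$ |

In the third and fourth rows the complete-case plug-in estimator is optimal. By Theorem 3(c), any interval of length $O(n^{-1/2})$ has worst-case coverage tending to zero over the class of all admissible mechanisms. This applies in particular to likelihood and Bayesian intervals of that length.

The least favourable mechanisms are follow-up designs. In the first round, units respond independently with known probabilities, so weighting the first-round responses would give the rate $n^{-1/2}$. Some genuine responses are then added without being labelled as late. After this addition no estimator attains that rate.

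The results have the following limits.

- As in [6, 7], the risk is a supremum over pairs $(m,\kappa)$, and the least favourable rule is matched to $m$.
- The last assertion of Theorem 2 uses dependence across the whole sample. It is not claimed for $H$-local mechanisms.
- We do not prove the Gaussian lower bounds for $2\beta<d$.
- We do not claim that the smoothness condition in Theorem 4 is necessary.

## 5. The Proofs of Theorems

Put $N=nh^d\asymp\eta^{-2}$. We use three elementary facts. The first follows from Taylor's formula, and the first and third use the equivalence of norms on $\mathcal P$.

- **(F1)** Suppose that on $Q_j$ the derivatives of $g$ of order $k$ have Hölder seminorm at most 1, and $|g|\le W\eta$ with $W\ge1$. Then $|\partial^\nu g|\le CWh^{\beta-|\nu|}$ on $Q_j$ for $|\nu|\le k$, and $\|\chi_jg\|_\beta\le CW$.
- **(F2)** If the supports of the $g_j$ have bounded overlap, then $\|\sum g_j\|_\beta\le C\max\|g_j\|_\beta$.
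- **(F3)** If $P\in\mathcal P$, every box contains a sub-box, with sides a fixed fraction of its own, on which $|P|$ is at least half its maximum over the box.

Partition $[0,1]^d$ into *small cubes* of side $1/\lfloor1/r_n\rfloor$. Let $\mathcal B$ be the event that some small cube has less than a fraction $(1-q_0)/2$ of its responses recorded. For an index set $I$ and $t>0$, (C5) gives
$$E\prod_{i\in I}\{1+t(1-\delta_i)\}\le(1+tq)^{|I|}.$$
Thus the binomial Chernoff bound applies, and $P(\mathcal B)\le ne^{-c\log^2n}\le n^{-2}$. Outside $\mathcal B$, (C1) and (F3) give
$$\sum_{x_i\in Q_j}\delta_iV(x_i)^2\ge cN\sup_{Q_j}V^2\qquad(V\in\mathcal P).\tag{6}$$

Let $g$ be feasible in (5). Then $\sum_{x_i\in Q_j}g(x_i)^2\le C$. Applying (6), with all $\delta_i=1$, to the Taylor polynomial of $g$ yields
$$\|g\|_\infty\le C\eta,\qquad\text{and hence}\qquad\Omega_q(\ell)\le C\omega(\ell).\tag{7}$$

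Let $\mathcal O$ be the $\sigma$-field generated by the data.

**Lemma 5.** *Under (C4), if the variables $f_i(Y_i)$ are integrable and centred, then*
$$\sum_i\delta_if_i(Y_i)=E\Big\{\sum_if_i(Y_i)\,\Big|\,\mathcal O\Big\}.$$

*Proof.* The joint law of $(S,Y)$ is $\kappa(S\mid y)\prod_iP_i(dy_i)$, where $P_i$ is the law of $Y_i$. The first factor does not involve $y_i$ for $i\notin S$. Given $\mathcal O$, the missing responses therefore keep their original laws. ∎

**Lemma 6.** *Let $W_j=1+\eta^{-1}\sup_{Q_j}|\hat P_j-m|$. Under (C1), (C2), (C4), and (C5), there are functions $Z_j$ of $Y$ with $EZ_j^2\le C$ and*
$$W_j\le E(Z_j\mid\mathcal O)+C\eta^{-1}1_{\mathcal B}.$$
*In particular $EW_j^2\le C$.*

*Proof.* Sums are over $x_i\in Q_j$, and $\|\cdot\|$ is the supremum norm on $Q_j$. Let $P_j$ be the Taylor polynomial of $m$ at $jh$. It is feasible in (3), and $b_i=m(x_i)-P_j(x_i)$ satisfies $|b_i|\le C\eta$. For $\hat V=\hat P_j-P_j$ we have $\|\hat V\|\le4$, and optimality gives
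$$\sum\delta_i\,\psi\{\varepsilon_i+b_i-\hat V(x_i)\}\hat V(x_i)\ge0.\tag{8}$$
Define, with $V,V'\in\mathcal P$,
$$U_j=\sup_{\|V\|\le4,\ \|V'\|\le1}\Big|\sum\big[\psi\{\varepsilon_i+b_i-V(x_i)\}-\lambda_i\{b_i-V(x_i)\}\big]V'(x_i)\Big|.$$
The index set is bounded and has fixed dimension. By Hoeffding's inequality the increments are sub-Gaussian, with scale $C\sqrt N$ times the distance between indices. The chaining inequality [19, Corollary 2.2.5] then gives $EU_j^2\le CN$. By Lemma 5, the same supremum with factors $\delta_i$ inserted is at most $E(U_j\mid\mathcal O)$.

Since $\lambda_i$ is monotone and Lipschitz, $\lambda_i(b_i-v)v\le-cv^2+C\eta|v|$ for $|v|\le4$. Outside $\mathcal B$, (6) and (8) now give
$$cN\|\hat V\|^2\le\{CN\eta+E(U_j\mid\mathcal O)\}\|\hat V\|.$$
Take $Z_j=C(1+U_j/\sqrt N)$. On $\mathcal B$, use $\|\hat V\|\le4$. ∎

The next construction is the basis of all the lower bounds. Let $P_0$ be a law on $\mathbb R$, and let $\varphi$ be bounded with $\int\varphi\,dP_0=0$. For a finite set $I$, a vector $u\in\mathbb C^I$, and $A\subset I$, write
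$$L_u(A)=\prod_{i\in A}\{1+u_i\varphi(y_i)\}.$$
Let $a,\gamma\in\mathbb R^I$ satisfy
$$a_i\ge0,\qquad 6a_i\|\varphi\|_\infty\le1,\qquad 0\le\gamma_i\le qa_i/2.$$
Put $e_i=2\gamma_i/a_i\le q$, with $0/0=0$. Operations on vectors are coordinatewise. For $\theta\in\{0,1\}$, consider the following experiment.

1. Draw a *label*. With probability $1/5$ it is $*$, and we set $\mu=\theta\gamma/2$. Otherwise it is $(z,\zeta)$, uniform on $\{|z|=1\}\times\{|\zeta|=2\}$, and we set
$$\mu=a\operatorname{Re}z-(a-\gamma)\operatorname{Re}\zeta.$$
2. Draw the responses with density $L_\mu(I)$ relative to $P_0^I$. This is a density because $|\mu_i|\le3a_i$.
3. Put each $i$ in a set $B$ independently with probability $e_i$. Obtain the responses in $A=I\setminus B$.
4. If the label is $*$, follow up $B$, that is, obtain all its responses. Otherwise leave $B$ missing with probability $\frac12+\frac18(2\theta-1)\tilde R$, and follow it up with the remaining probability.

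Here $\tilde R$ is the truncation to $[-4,4]$ of
$$R=\frac{\operatorname{Re}\{\Phi L_s(A)\}}{L_\mu(A)},\qquad \Phi=\frac z{2-z}\cdot\frac\zeta{\zeta-z},\qquad s=az-(a-\gamma)\Big(\operatorname{Re}\zeta+\frac{\mathrm i\operatorname{Im}\zeta}{1-e}\Big).$$

**Lemma 7.** *For each $\theta$ and each label, steps 3 and 4 define an admissible sequential mechanism. Let $\mathbb Q_\theta$ be the law of the data when the label is not observed, and put*
$$\Gamma=18(1-q_0)^{-2}\sum_{i\in I}a_i^2\varphi(Y_i)^2.$$
*Then*
$$\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)\le2\sup_{z,\zeta}E\big(e^\Gamma1\{\Gamma>\log2\}\mid z,\zeta\big).$$
*In particular, $\mathbb Q_0=\mathbb Q_1$ if $\Gamma\le\log2$ always.*

*Proof.* The decision in step 4 uses only the responses in $A$, so the mechanism is sequential and satisfies (C4). The missing set is contained in $B$, which gives (C5).

We have $\operatorname{Re}s=\mu$, $|\operatorname{Im}s_i|\le3a_i/(1-q_0)$, and $1+\mu_i\varphi\ge1/2$. Hence
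$$\frac{|1+s_i\varphi|^2}{(1+\mu_i\varphi)^2}\le\exp\{4(\operatorname{Im}s_i)^2\varphi^2\}.$$
Since $|\Phi|\le2$, it follows that $|R|\le2e^\Gamma$. Replacing $\tilde R$ by $R$ changes each $\mathbb Q_\theta$ by a signed measure of norm at most $\frac15E|R-\tilde R|$. It therefore suffices to prove that the two measures are equal after this replacement. We do so even when the data also show whether follow-up took place.

*No follow-up.* For a given $A$, the density is
$$\tfrac45P(B=I\setminus A)\,E_{z,\zeta}\Big[\tfrac12L_\mu(A)+\tfrac18(2\theta-1)\operatorname{Re}\{\Phi L_s(A)\}\Big].$$
For fixed $\zeta$, the function $z\mapsto\Phi L_s(A)$ is holomorphic in $|z|<2$ and vanishes at $0$. Its average over $|z|=1$ is zero. So this density does not depend on $\theta$.

*Follow-up.* Now $B$ is not observed, and we average over it. Independence in step 3 gives
$$E_B\{L_s(A)L_\mu(B)\}=L_{(1-e)s+e\mu}(I).$$
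Using $(1-e)a=a-2\gamma$ and $\bar z=1/z$, we obtain
$$(1-e)s+e\mu=(a-\gamma)(z-\zeta)+\gamma/z .$$
This is holomorphic in $\zeta$, so Cauchy's formula gives
$$E_\zeta\Big\{\frac\zeta{\zeta-z}\,L_{(a-\gamma)(z-\zeta)+\gamma/z}(I)\Big\}=L_{\gamma/z}(I).$$
The right side is a polynomial $\sum_{l\ge0}c_lz^{-l}$ with $c_0=1$, while $z/(2-z)=\sum_{l\ge1}2^{-l}z^l$. Averaging their product over $z$ yields
$$E_{z,\zeta}E_B\{R\,L_\mu(I)\}=\sum_{l\ge1}c_l2^{-l}=L_{\gamma/2}(I)-1.\tag{9}$$
The density of the data with follow-up is therefore
$$\tfrac25E_{z,\zeta}L_\mu(I)-\tfrac1{10}(2\theta-1)\{L_{\gamma/2}(I)-1\}+\tfrac15L_{\theta\gamma/2}(I).$$
For both values of $\theta$, the last two terms sum to $\frac1{10}\{L_{\gamma/2}(I)+1\}$. ∎

We now use this construction in many boxes at once. Let $O_j$ be finitely many disjoint, relatively open boxes, each containing at most $C\eta^{-2}$ design points. Let $F_j\ge0$ and $G_j$ be supported in $O_j$, with Hölder norms at most $C$ and supremum norms at most $C\eta$. Suppose that
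$$G_j(x_i)=\gamma_i+u_i,\qquad 0\le\gamma_i\le qF_j(x_i)/2\qquad(x_i\in O_j).\tag{10}$$
Given $t>0$ and $\theta=(\theta_j)$ with $\theta_j\in\{0,1\}$, draw independent labels and set $m=t\sum_jm_j$, where
$$m_j=\begin{cases}\theta_jG_j/2,&\text{label }*,\\ F_j\operatorname{Re}z_j-(F_j-G_j)\operatorname{Re}\zeta_j,&\text{label }(z_j,\zeta_j).\end{cases}$$
In $O_j$ use the mechanism of Lemma 7 with parameters $tF_j(x_i)$ and $t\gamma_i$. Record all responses outside the boxes.

In the binary model, take $P_0$ uniform on $\{-1,1\}$ and $\varphi(y)=y$. In the Gaussian model, take $P_0=N(0,1)$ and $\varphi(y)=y1\{|y|\le\log n\}$. Let $\mathbb P_\theta$ be the resulting law of the data in model (2). Under this prior,
$$E_\theta\ell(m)=\frac t{10}\sum_j\theta_j\ell(G_j),\qquad\operatorname{Var}_\theta\ell(m)\le Ct^2\sum_j\{\ell(F_j)^2+\ell(G_j)^2\}.\tag{11}$$

**Lemma 8.** *If $t$ is at most a small constant, then $m\in\mathcal F$ and the mechanism is admissible and sequential. For all $\theta,\theta'$,*
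$$\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\begin{cases}Ct\|u\|_2&\text{in the binary model},\\ C(t\|u\|_2+t^2\sqrt n\,\eta^2)+o(1)&\text{in the Gaussian model}.\end{cases}$$

*Proof.* The first assertions follow from (F2) and Lemma 7.

Fix the labels. We compare the actual responses with those of step 2, using the same mechanism for both. By (10), $|m(x_i)-\mu_i|\le2t|u_i|$. By Pinsker's inequality, changing the means from $m(x_i)$ to $\mu_i$ costs at most $Ct\|u\|_2$ in total variation, in either model.

In the binary model this change produces exactly step 2. Moreover $\Gamma\le Ct^2\le\log2$ in each box, so Lemma 7 completes the proof.

In the Gaussian model, the squared Hellinger distance between $N(\mu_i,1)$ and $(1+\mu_i\varphi)P_0$ is at most
$$2\int(e^{\mu_iy-\mu_i^2/2}-1-\mu_i\varphi)^2dP_0\le4(e^{\mu_i^2}-1-\mu_i^2)+n^{-2}\le Ct^4\eta^4+n^{-2}.$$
Passing to step 2 thus costs a further $Ct^2\sqrt n\,\eta^2+n^{-1/2}$.

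It remains to bound the right side in Lemma 7. Put $v=\eta^{-2}$. In a box, $v\Gamma$ is a sum of at most $Cv$ independent terms, each at most $Ct^2Y_i^2$. Each $Y_i$ has density at most $3/2$ relative to $P_0$. Hence $Ee^{v\Gamma}\le e^{Ct^2v}$, and for small $t$,
$$E\big(e^\Gamma1\{\Gamma>\log2\}\big)\le2^{1-v}e^{Ct^2v}\le2e^{-v/2}.$$
The sum over the at most $n$ boxes containing design points is $o(1)$. ∎

**Lemma 9.** *Suppose that the means of $\ell(m)$ under two priors on $(m,\kappa)$ differ by $\Delta>0$, and that both standard deviations are at most $C_1\Delta$. Let $\tau$ be the total variation distance between the two laws of the data. For every estimator $T$, some $(m,\kappa)$ drawn from one of the priors satisfies*
$$P\{|T-\ell(m)|>\Delta/4\}\ge\tfrac12\big[\tfrac14(1+2C_1)^{-2}-\tau\big].$$

*Proof.* Couple the two experiments so that their data agree with probability $1-\tau$. The difference $X$ of the two targets has mean $\Delta$, and $EX^2\le(1+2C_1)^2\Delta^2$. The Cauchy–Schwarz inequality gives $P(X>\Delta/2)\ge\frac14(1+2C_1)^{-2}$. If $X>\Delta/2$ and the data agree, one of the two errors exceeds $\Delta/4$. ∎

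**Proof of Theorem 1.** (a) Let $\omega_j$ be the supremum defining $\omega(\ell)$, restricted to functions supported in $Q_j$. By (F2), $\sum_j\omega_j\le C\omega(\ell)$. By (F1),
$$|\ell\{\chi_j(\hat P_j-m)\}|\le CW_j\omega_j.$$
Sum over $j$ and apply Lemma 6.

(b) Give $\mathbb R^n$ the norm whose unit ball consists of the vectors $u+v$ with $\|u\|_2\le1$ and $\|v\|_\infty\le q\eta$. Its dual norm is $\|w\|_2+q\eta\|w\|_1$. Give the product of the Hölder space and $\mathbb R^n$ the maximum norm. The functional $(g,(g(x_i))_i)\mapsto\ell(g)$, defined on a subspace of this product, has norm $\Omega_q(\ell)$. A Hahn–Banach extension supplies a $w$ for which (4) equals $\Omega_q(\ell)$. So the minimum of (4) is at most $\Omega_q(\ell)$.

Now write
$$\hat\ell-\ell(m)=\Big\{\sum w_im(x_i)-\ell(m)\Big\}+\sum w_i\delta_i\varepsilon_i+\sum w_i(1-\delta_i)(\hat m-m)(x_i).$$
The first term is bounded by the first term of (4). By Lemma 5 and Jensen's inequality, the second has mean absolute value at most $C\|w\|_2$.

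For the third, $\delta_i$ is $\mathcal O$-measurable and $P(\delta_i=0\mid Y)\le q$. Lemma 6 therefore gives
$$E\{(1-\delta_i)W_j\}\le E\{(1-\delta_i)Z_j\}+C\eta^{-1}n^{-2}\le C(q+\eta^{-1}n^{-2}).$$
Each $x_i$ lies in boundedly many $Q_j$. The third term thus has mean absolute value at most $C(q\eta+n^{-2})\|w\|_1\le C(q\eta\|w\|_1+\|w\|_2)$. ∎

**Proof of Theorem 2.** Write $\Omega=\Omega_q(\ell)$ and assume $\Omega>0$. Choose $g$ feasible in (5) with $\ell(g)\ge\Omega/2$, and write $g(x_i)=u_i^0+v_i$ as in (5). By (7) and (F1), $\|\chi_jg\|_\beta\le C$.

Let $O_j=\{x\in[0,1]^d:\|x-jh\|_\infty<2h\}$. Let $F_j$ be a smooth bump of width of order $h$, supported in $O_j$, with values in $[0,\eta]$ and equal to $\eta$ on $Q_j$. Within a residue class of $j$ modulo 4, the boxes $O_j$ are disjoint. Keep one class for which
$$\sum_j|\ell(\chi_jg)|\ge4^{-d}\Omega/2.$$
Set
$$G_j=(qF_j+\sigma_j\chi_jg)/4,$$
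choosing $\sigma_j=\pm1$ so that $|\ell(G_j)|\ge|\ell(\chi_jg)|/4$. Since $|\chi_j(x_i)v_i|\le qF_j(x_i)$, condition (10) holds with
$$\gamma_i=\{qF_j(x_i)+\sigma_j\chi_j(x_i)v_i\}/4,\qquad u_i=\sigma_j\chi_j(x_i)u_i^0/4.$$
In particular $\|u\|_2\le1$.

Take $\theta_j=1\{\ell(G_j)>0\}$ and $\theta_j'=1-\theta_j$. By (11), the prior means differ by
$$\Delta=\frac t{10}\sum_j|\ell(G_j)|\ge ct\,\Omega .$$
If $\sum c_j^2=1$, then $f=\sum c_jF_j$ satisfies $\|f\|_\beta\le C$ and $\sum_if(x_i)^2\le C$. Thus $|\ell(f)|\le C\Omega$, and so $\sum_j\ell(F_j)^2\le C\Omega^2$. By (11), both standard deviations are at most $C_1\Delta$, where $C_1$ does not depend on $t$.

When $2\beta\ge d$ we have $\sqrt n\,\eta^2\le1$. In both models, Lemma 8 therefore gives $\tau\le Ct+o(1)$. Fix $t$ small and apply Lemma 9.

For the last assertion, let $(m,\kappa)$ be the pair just obtained, and put $\pi_i=P(\delta_i=0)\le q$. Let $\kappa'$ delete responses independently with probabilities $q-\pi_i$. The mixture $(\kappa+\kappa')/2$ is admissible and sequential, and gives $P(\delta_i=0\mid Y_i)=q/2$. Under it the probability of a large error is at least half that under $\kappa$. ∎

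**Proof of Theorem 3.** (a) If $H>h$, apply Theorem 1(b). Suppose $H\le h$. We compensate for missing responses using later districts, whose data are independent of the weights they receive.

*Blocks and layers.* Let $K$ and $J=J_0K$ be integer constants, chosen below. Group the districts into blocks $B_1,\dots,B_{b^*}$. Each block is a box with between $J$ and $2J$ districts along each side, and consecutive blocks share a face. Split each block into $K$ layers according to the first index of a district modulo $K$.

Put $N'=n(JH)^d$, and let $|\cdot|_b$ be the $L^2$ norm for the uniform law on $B_b$. By (C1) and (F3), if $J_0$ is large then every layer $\Lambda$ of $B_b$ satisfies
$$c|P|_b^2\le\frac K{N'}\sum_{x_i\in\Lambda}P(x_i)^2\le C|P|_b^2\qquad(P\in\mathcal P).\tag{12}$$
Also $|P|_b\asymp|P|_{b+1}$. The constants in both statements are independent of $K$.

*Weights.* Visit the blocks in order, and the layers of each block in order. Maintain a linear functional $D$ on $\mathcal P$, initially zero. On entering a layer $\Lambda$ of $B_b$, write $D(P)=\langle p,P\rangle_b$ with $p\in\mathcal P$, and set
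$$w_i=c_0Kp(x_i)/N'\qquad(x_i\in\Lambda).$$
Then subtract $\sum_{x_i\in\Lambda}\delta_iw_iP(x_i)$ from $D(P)$. At the end of block $b$, add
$$M_b(P)=n^{-1}\sum_{x_i\in B_b}(1-\delta_i)P(x_i).$$
Call the result $D_{b+1}$, and let $d_{b+1}$ be its norm dual to $|\cdot|_b$. Put $D_1=0$ and $d_1=0$.

A layer replaces $p$ by $(\mathrm{Id}-\mathsf G)p$, where $\mathsf G$ is symmetric and independent of the earlier layers. For a small constant $c_0$, (12) and $E\delta_i\ge1-q_0$ give $0\preceq\mathsf G\preceq\mathrm{Id}$ and $E\mathsf G\succeq c\,\mathrm{Id}$. So $|p|_b$ does not increase, and the conditional mean of its square is multiplied by at most $1-c$. In both $L^1$ and $L^2$ we obtain
$$\|d_{b+1}\|\le C(1-c)^{K/2}\|d_b\|+C\Big\|n^{-1}\sum_{x_i\in B_b}(1-\delta_i)\Big\|.$$
Fix $K$ so that the first coefficient is at most $1/2$. Then
$$Ed_b\le CqN'/n,\qquad(Ed_b^2)^{1/2}\le CN'/n,\qquad|w_i|\le Cd_b/N'\quad(x_i\in B_b).\tag{13}$$

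*The estimator.* Choose a node $jh$ within distance $Ch$ of the last block, and define
$$\tilde m=\sum_i\delta_i(n^{-1}+w_i)Y_i+D_{b^*+1}(\hat P_j).$$
Apply Lemma 5 in each layer. The layer sums of $\delta_i(n^{-1}+w_i)\varepsilon_i$ are martingale differences, with total variance at most $C\sum_iE(n^{-1}+w_i)^2\le C/n$.

Apart from this noise term, $\tilde m-\bar m$ equals
$$\sum_i\{\delta_iw_i-n^{-1}(1-\delta_i)\}m(x_i)+D_{b^*+1}(\hat P_j).$$
In $B_b$, replace $m$ by its Taylor polynomial $\Pi_b$ at a point of $B_b$. By (13), the total mean absolute error of this replacement is at most $CqH^\beta$. The sum over $B_b$ becomes $D_b(\Pi_b)-D_{b+1}(\Pi_b)$, so the whole expression becomes
$$\sum_{b=2}^{b^*}D_b(\Pi_b-\Pi_{b-1})+D_{b^*+1}(\hat P_j-\Pi_{b^*}).$$
Since $|\Pi_b-\Pi_{b-1}|_{b-1}\le CH^\beta$, the sum has mean absolute value at most $CqH^\beta$. The last term is at most $Cd_{b^*+1}\eta W_j$ in absolute value. By (13) and Lemma 6, its mean absolute value is at most $CH^d\eta\le Ch^d\eta\le Cn^{-1/2}$.

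(b) If $qH_*^\beta\le n^{-1/2}$, use the constant functions $0$ and $cn^{-1/2}$ with no missing responses.

Otherwise, divide the districts into cubes of side $H'=H/\lceil H/h\rceil\asymp H_*$, and let the $O_j$ be their interiors. Let $F_j\ge0$ be a smooth bump of height $(H')^\beta$, supported in $O_j$ and constant on its middle half. Take $G_j=qF_j/2$ and $u=0$. The resulting mechanisms are $H$-local.

For $\ell(m)=\bar m$, (C1) gives $\ell(F_j)\asymp(H')^{\beta+d}$. By (11), the prior means for $\theta\equiv0$ and $\theta\equiv1$ differ by $\Delta\asymp tqH_*^\beta$. Every prior variance is at most $Ct^2(H')^{2\beta+d}\le Ct^2/n$. Apply Lemmas 8 and 9 with $t$ small.

(c) Keep these priors and fix an integer $M$. The number of cubes tends to infinity, so we can choose $M$ vectors $\theta$ whose prior means are at least $c\Delta/M$ apart. The standard deviations and $b_n$ are $o(\Delta)$. By Lemma 8, the $M$ laws of the data are at distance $o(1)$ from one another.

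Consider the $M$ events that $T$ lies within $c\Delta/(3M)$ of the respective prior means. They are disjoint, so one of them has probability at most $1/M+o(1)$ under its own prior. Hence
$$\limsup_n\,\inf P(|T-\bar m|\le b_n)\le1/M .$$
Let $M\to\infty$. ∎

**Proof of Theorem 4.** For a small cube $Q$ containing $N_Q$ design points, put $s_Q=\lceil(1-q_0)N_Q/2\rceil$. Give weight $w_i=N_Q/(ns_Q)\le C/n$ to the first $s_Q$ responses obtained in $Q$, and weight zero to the other units. Define
$$\check m=n^{-1}\sum_i\hat m(x_i)+\sum_iw_i\{Y_i-\hat m(x_i)\}.$$
Then
$$\check m-\bar m=\sum_iw_i\varepsilon_i+\sum_i(n^{-1}-w_i)(\hat m-m)(x_i).$$
Each weight is determined before the corresponding response is seen. In the order of collection, the first sum is therefore a martingale, with variance at most $C/n$.

Outside $\mathcal B$ we have $\sum_{x_i\in Q}(n^{-1}-w_i)=0$ for every $Q$. The second sum is then at most $\sum_QN_Q/n$ times the oscillation of $\hat m-m$ on $Q$, in absolute value. By (F1), that oscillation is at most
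$$C\eta\,(r_n/h)^{\min(\beta,1)}\sum_{j:\,Q_j\cap Q\ne\emptyset}W_j .$$
On $\mathcal B$ the second sum is bounded by $C$. Lemma 6 gives the stated inequality.

For $\beta\le1$ the second term of the bound is $r_n^\beta$, which is $o(n^{-1/2})$ if $\beta>d/2$. For $\beta>1$ it is $h^{\beta-1}r_n$, which is $o(n^{-1/2})$ if
$$\frac{\beta-1}{2\beta+d}+\frac1d>\frac12,$$
that is, if $4\beta>d^2$. ∎

## References

[1] S. Luo, C.-Y. Zhang, and F. Xu, "The local linear M-estimation with missing response data," *Journal of Applied Mathematics*, 2014.

[2] J. Fan and I. Gijbels, *Local Polynomial Modelling and Its Applications*, Chapman and Hall, 1996.

[3] U. U. Müller and A. Schick, "Efficiency transfer for regression models with responses missing at random," *Bernoulli*, vol. 23, pp. 2693–2719, 2017.

[4] P. E. Cheng, "Nonparametric estimation of mean functionals with data missing at random," *Journal of the American Statistical Association*, vol. 89, pp. 81–87, 1994.

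[5] K. Hirano, G. W. Imbens, and G. Ridder, "Efficient estimation of average treatment effects using the estimated propensity score," *Econometrica*, vol. 71, pp. 1161–1189, 2003.

[6] J. M. Robins and Y. Ritov, "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models," *Statistics in Medicine*, vol. 16, pp. 285–319, 1997.

[7] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart, "Semiparametric minimax rates," *Electronic Journal of Statistics*, vol. 3, pp. 1305–1321, 2009.

[8] W. Mou, P. Ding, M. J. Wainwright, and P. L. Bartlett, "Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency," arXiv:2301.06240.

[9] D. B. Rubin, "Inference and missing data," *Biometrika*, vol. 63, pp. 581–592, 1976.

[10] S. Seaman, J. Galati, D. Jackson, and J. Carlin, "What is meant by 'missing at random'?" *Statistical Science*, vol. 28, pp. 257–268, 2013.

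[11] M. G. Kenward and G. Molenberghs, "Likelihood based frequentist inference when data are missing at random," *Statistical Science*, vol. 13, pp. 236–247, 1998.

[12] Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy, "Accurate inference for adaptive linear models," *Proceedings of ICML*, 2018.

[13] V. Hadad, D. A. Hirshberg, R. Zhan, S. Wager, and S. Athey, "Confidence intervals for policy evaluation in adaptive experiments," *Proceedings of the National Academy of Sciences*, vol. 118, 2021.

[14] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright, "Near-optimal inference in adaptive linear regression," arXiv:2107.02266.

[15] L. Lin, M. Ying, S. Ghosh, K. Khamaru, and C.-H. Zhang, "Statistical limits of adaptive linear models: low-dimensional estimation and inference," arXiv:2310.00532.

[16] G. Chamberlain, "Feedback in panel data models," *Journal of Econometrics*, vol. 226, pp. 4–20, 2022.

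[17] S. Bonhomme, K. Dano, and B. S. Graham, "Moment restrictions for nonlinear panel data models with feedback," arXiv:2506.12569.

[18] D. L. Donoho, "Statistical estimation and optimal recovery," *The Annals of Statistics*, vol. 22, pp. 238–270, 1994.

[19] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.
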